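# The Exact Order of the Semi-Supervised Error under Class Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*— Under class distribution mismatch, semi-supervised learning (SSL) suffers from inaccurate pseudo-labels and from the invasion of unknown categories. Du et al. bound the resulting SSL error, but their prior-free bound stays above a fixed constant however many data are collected. We determine the exact order of this error. Suppose that m of n instances are labeled, a proportion π of the unlabeled ones follow an arbitrary unknown distribution, and the pseudo-labeler has error ζ. Let ℜ(k) be the worst-case Rademacher complexity of the loss class. We give a filtering and relabeling rule, which knows neither π nor ζ, whose SSL error and excess risk are O(ζℜ(mζ²) + πℜ(mπ²) + ℜ(n)). This holds for every bounded loss class, with an absolute constant and no logarithmic factor, and each term has a matching lower bound. The main tool is a new decomposition theorem with a remainder that is small in the supremum norm. As an application, we obtain the minimax rate for Lipschitz problems in dimension d ≥ 3.**

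***Index Terms*—Semi-supervised learning, class distribution mismatch, excess risk, minimax rate, Rademacher complexity.**

## I. Introduction

Unlabeled data are often cheap because nobody inspects them. A crawl for the word "jaguar", intended for a wildlife classifier, also returns cars. An SSL method then gives animal labels to cars and trains on them. This is class distribution mismatch, and it can make SSL worse than learning from the labeled data alone [1], [2].

Du et al. [3] analyze the problem through the *SSL error*. This is the gap between the optimal weighted loss on the polluted data and the loss of the best hypothesis on the hidden clean data. Their framework, BOOM, splits it into a pseudo-labeling error and an invasion error. With the weight constant normalized to one, their main result [3, Theorem 3] bounds the SSL error by

$$\big(\lambda^l\kappa D\sqrt{\lambda^\mu+\lambda^\eta L^2K}+3H\big)\big(\lambda^w(\hat D-\xi)+n/s\big)+\mathcal R_p+\mathcal R_i .\tag{1}$$

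Here $H$ bounds the loss, $s\le n$ counts the target instances, and all other contributions are nonnegative. Thus (1) is always at least $3H$ and gives no rate of convergence.

Standard transfer arguments do better. They charge $H(\pi+\zeta)$ for using the polluted data, or else discard those data. We show that both choices can be polynomially suboptimal, and we identify the optimal charge. Our contributions are as follows.

i) We prove a prior-free bound on the SSL error and on the whole excess risk (Theorem 3). Each source of error, of size $\varepsilon$, is multiplied by the complexity of the loss class at sample size $m\varepsilon^2$. No Lipschitz or proximity assumption is needed.

ii) We prove the decomposition theorem behind this bound (Theorem 1). It yields an optimal risk estimator from any auxiliary sample whose law is close to the target in total variation (Theorem 2).

iii) We prove matching lower bounds (Theorem 4) and find the minimax rate in the Lipschitz setting (Theorem 5).

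Section II discusses earlier work. Section III states the general results, Section IV applies them, and Section V concludes. The proofs are in the appendices.

## II. Related Work

### A. SSL under Class Distribution Mismatch

Most methods detect suspicious instances and reduce their weights [1], [2]. The division into pseudo-labeling and invasion errors is due to Du et al. [3], [4], and we keep their error criterion. Our rule also filters and labels instances. It does so by matching an estimate of the risk function, and it need not identify any individual unknown instance.

### B. Learning from Biased Auxiliary Data

Ben-David et al. [5] bound the error of a mixture of two empirical risks by a complexity term plus a discrepancy term. Recent analyses of synthetic data have the same additive form, with total variation [6] or Wasserstein distance [7] as the discrepancy. In terms of $\pi$ and $\zeta$, this approach gives the order

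$$\min\{\mathfrak R_m,\;H(\pi+\zeta)+\mathfrak R_n\}.\tag{2}$$

Prediction-powered inference [8] and doubly robust self-training [9] use labeled data to remove pseudo-label bias. Their basic estimators require matching input distributions. Nietert et al. [10] study Wasserstein estimation from a contaminated sample alone. Gligić and Farahi [11] estimate a kernel discrepancy with the help of audited membership labels. We know of no published bound that is sharp for every loss class under arbitrary contamination.

### C. Decomposition of Empirical Processes

The closest predecessor of Theorem 1 is the fundamental theorem of empirical processes [12], [13], which builds on the Bernoulli theorem of Bednorz and Latała [14]. Its remainder is small on average. Unknown categories may concentrate exactly where that remainder is large, so we need a remainder that is small everywhere.

Our proof uses that theorem and an entropy bound of Rudelson and Vershynin [15]. It also borrows Maurey's sampling method [16], the pinning argument [17], [18], and Marton's sequential coupling [19]. Successive refinement of approximate covers, used in Lemma 2, also appears in [20]. The statistical arguments use Lepski's method [21], Assouad's cube [22], and soft covering [23].

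## III. Paired Risk Correction

Subsections III-A and III-B reduce the problem to uniform risk estimation. Subsections III-C, III-D, and III-E give the decomposition, the upper bounds, and the lower bounds.

### A. Preliminaries and Problem Definition

**Preliminaries.** Let $\rho$ be the target distribution of $z=(x,y)$, where $y\in\{1,\dots,K\}$. Denote its input marginal by $\rho_X$ and its conditional label distribution by $\eta(x)$. The loss class is

$$\mathcal F=\{f_h:(x,y)\mapsto\ell(h(x),y)\mid h\in\mathcal H\}.$$

Its members are defined on both target and unknown inputs and take values in $[0,H]$. We write $\mu f=\int f\,d\mu$, $\|\mu\|_{\mathcal F}=\sup_f|\mu f|$, and $\mathcal L(h)=\rho f_h$. A minimizer of $\mathcal L$ is denoted by $h^*$.

We assume that minimizers exist and that suprema and selections are measurable. The letters $c,C$ denote positive absolute constants unless stated otherwise.

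For independent uniform signs $\tau_i$, define

$$\mathfrak R_k=\sup_{z_1,z_1',\dots,z_k,z_k'}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\tau_i\big(f(z_i)-f(z_i')\big)\Big|.$$

This is at most twice the usual worst-case Rademacher complexity, and $\mathfrak R_1\le H$. Our bounds are expressed through

$$\psi(\varepsilon)=\varepsilon\,\mathfrak R_{\lceil m\varepsilon^2\rceil}\quad(0<\varepsilon\le1),\qquad\psi(0)=0.$$

**Lemma 1.** *The sequence $\mathfrak R_k$ is nonincreasing and $k\mathfrak R_k$ is nondecreasing. Moreover, $\sqrt j\,\mathfrak R_j\le2\sqrt k\,\mathfrak R_k$ for $j\le k$, and $N\mathfrak R_N\le(N+k)\mathfrak R_k$ for all $N,k$.*

**Problem Definition.** The labeled set $\mathcal D_L$ consists of $m$ independent draws from $\rho$. Independently, the unlabeled set $\mathcal D_U$ consists of $n-m\ge m$ independent draws from

$$(1-\pi)\rho_X+\pi\rho_{X_u},$$

where $\rho_{X_u}$ is arbitrary. The hidden set $S$ contains the $s$ target instances of both sets, with their true labels.

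A pseudo-labeler $\Phi$, independent of these data, maps each input to a distribution on labels. Its error is

$$\zeta=\mathbb E_{x\sim\rho_X}\mathrm{TV}\big(\Phi(x),\eta(x)\big).$$

Section IV learns $\Phi$ from a part of the labeled data.

A *selection* $\hat S$ consists of $\mathcal D_L$ and a subset of $\mathcal D_U$, with one label assigned to each retained unlabeled instance. It corresponds to weights $w_i=n/|\hat S|$ on retained instances and $w_i=0$ on the others. The weighted loss $\hat{\mathcal L}_P(h;\boldsymbol w)$ of [3] is then the average loss $\hat{\mathcal L}_{\hat S}(h)$. For its minimizer $\hat h$, we study

$$\mathcal E_{\rm ssl}=\big|\hat{\mathcal L}_P(\hat h;\boldsymbol w)-\hat{\mathcal L}_S(h^*)\big|,\qquad\mathcal E_{\rm exc}=\mathcal L(\hat h)-\mathcal L(h^*).$$

### B. Excess Risk Analysis

For a selection $S'$, put $\Delta(S')=\sup_h|\hat{\mathcal L}_{S'}(h)-\mathcal L(h)|$. The minima of two functions differ by at most their uniform distance, so

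$$\mathcal E_{\rm ssl}\le\Delta(\hat S)+\Delta(S),\qquad\mathcal E_{\rm exc}\le2\Delta(\hat S).\tag{3}$$

Given a risk estimate $T:\mathcal F\to\mathbb R$, we choose

$$\hat S\in\arg\min_{S'}\ \sup_h\big|\hat{\mathcal L}_{S'}(h)-T(f_h)\big|.\tag{4}$$

The hidden set $S$ is one of the finitely many candidates. Hence

$$\Delta(\hat S)\le2\sup_f|T(f)-\rho f|+\Delta(S).\tag{5}$$

It remains to construct $T$.

### C. Decomposition with a Uniform Remainder

For a bounded set $V\subset\mathbb R^m$, let

$$r_k(V)=\max_{i_1,\dots,i_k}\mathbb E\sup_{v\in V}\Big|\frac1k\sum_{l=1}^k\tau_lv_{i_l}\Big|,$$

where indices may repeat.

**Theorem 1.** *(Uniform decomposition). For every bounded $V\subset\mathbb R^m$ and every $1\le k\le m$, there is a map $v\mapsto g_v\in\mathbb R^m$ such that*

$$\sup_v\|v-g_v\|_\infty\le C\,r_k(V),\qquad\mathbb E\sup_v\frac{|\langle\tau,g_v\rangle|}{m}\le C\sqrt{\frac km}\;r_k(V).\tag{6}$$

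***Remark* 1.** The Rademacher averages of $V$ may decay arbitrarily slowly between sample sizes $k$ and $m$. Theorem 1 says that moving each coordinate by $O(r_k(V))$ restores square-root decay between these two sizes. The proof is in Appendix B.

### D. Prior-Free Upper Bound for SSL Error

Let $Z_1,\dots,Z_m$ be the labeled examples. Give each unlabeled input $x$ a label drawn from $\Phi(x)$. This produces examples $Z'_1,\dots,Z'_{n-m}$ with a common law $Q$ and empirical measure $\hat Q$. By convexity, $\mathrm{TV}(\rho,Q)\le\pi+\zeta$.

For each $i\le m$, put the pair $Z_i,Z_i'$ in a uniformly random order $(A_i,B_i)$. Set $\sigma_i=1$ if $Z_i$ is placed first and $\sigma_i=-1$ otherwise. Apply Theorem 1 to the vectors

$$v(f)=\big(f(A_i)-f(B_i)\big)_{i\le m},$$

without looking at $\sigma$. Call the resulting vectors $g^k(f)$, and define the corrections

$$c_k(f)=\frac1m\langle\sigma,g^k(f)\rangle.\tag{7}$$

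Our estimate is $T(f)=\hat Qf+\hat c(f)$, where $\hat c$ combines the $c_k$ by the interval rule in Appendix C. Put

$$\mathcal R_\delta(\varepsilon)=\mathfrak R_1\min\Big\{\varepsilon,\sqrt{\tfrac{\log(e/\delta)}m}\Big\}+\mathfrak R_1\sqrt{\tfrac{\log(e/\delta)}n}.$$

**Theorem 2.** *(Risk estimation under total variation). Let $0<\delta<1$. Suppose the two samples are drawn independently from any distributions with $\mathrm{TV}(\rho,Q)\le\varepsilon\le1$. The estimate $T$ does not depend on $\varepsilon$, and with probability at least $1-\delta$,*

$$\sup_f|T(f)-\rho f|\le C\big[\psi(\varepsilon)+\mathfrak R_n+\mathcal R_\delta(\varepsilon)\big].$$

**Theorem 3.** *(Prior-free upper bound). For every bounded loss class, every $\pi\in[0,1]$, and every $\rho_{X_u}$, the selection (4) satisfies, with probability at least $1-\delta$,*

$$\mathcal E_{\rm ssl}+\mathcal E_{\rm exc}\le C\Big[\underbrace{\psi(\zeta)}_{\text{pseudo-labeling}}+\underbrace{\psi(\pi)}_{\text{invasion}}+\mathfrak R_n+\mathcal R_\delta(\pi+\zeta)\Big].\tag{8}$$

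*The rule uses only the observed data, $\Phi$, $\mathcal F$, and $\delta$.*

***Remark* 2.** For fixed $\delta$, Lemma 1 shows that $\mathcal R_\delta$ is absorbed by the other terms.

**i) Comparison with additive bounds.** Lemma 1 gives $\psi(\varepsilon)\le\min\{H\varepsilon,2\mathfrak R_m\}$, so (8) is never of larger order than (2). Suppose $\mathfrak R_k\asymp k^{-\beta}$ with $0<\beta<1/2$, $\pi+\zeta\asymp m^{-\beta}$, and $n$ is large. Then (2) is of order $m^{-\beta}$, whereas (8) is of order $m^{-2\beta(1-\beta)}$. For $\beta=1/2$ the orders agree.

**ii) Why total variation is needed.** If the unknown inputs are disjoint from the target inputs, then $\int(\sqrt{d\rho}-\sqrt{dQ})^2\ge\pi$. The hard pairs in Theorem 4 i) have Hellinger distance at most $\varepsilon$. A uniform guarantee that depends only on a Hellinger radius therefore cannot charge less than $c\,\psi(\sqrt\pi)$ for the mismatch. In the example above, for $\pi\ge m^{-1/2}$,

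$$\psi(\sqrt\pi)\asymp\pi^{1/2-\beta}m^{-\beta},\qquad\psi(\pi)\asymp\pi^{1-2\beta}m^{-\beta}.$$

The uniform remainder in Theorem 1 thus squares the factor gained over the labeled-only rate.

**iii) Hard pseudo-labels.** If $\Phi$ is deterministic, Theorem 2 also combines with the correction of [8], [9]. Apply it to the examples $(x_i,\Phi(x_i))$ with $\varepsilon=\pi$, and add $\frac1m\sum_i[f(x_i,y_i)-f(x_i,\Phi(x_i))]$. By symmetrization and Lemma 1, the added term has expected uniform error at most $6\zeta\mathfrak R_{\lceil m\zeta\rceil}$. In this case, however, $\zeta$ is at least the Bayes error. A randomized $\Phi$ allows $\zeta\to0$ under label noise.

### E. Matching Lower Bounds

**Theorem 4.** *(Optimality).*

*i) Fix any bounded loss class and any $\varepsilon\in(0,1]$. For every estimator $T$ in the setting of Theorem 2, there are $\rho,Q$ with $\mathrm{TV}(\rho,Q)\le\varepsilon$ such that*

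$$\sup_f|T(f)-\rho f|\ge c\,[\psi(\varepsilon)+\mathfrak R_n]$$

*with probability at least $1/256$. The term $\psi(\varepsilon)$ is already forced by mismatch problems with $\pi=\varepsilon/2$ and $\zeta\le\varepsilon/2$.*

*ii) Let $(\mathfrak R_k)$ be the complexity sequence of any bounded class. Let $\pi,\zeta\in[0,1]$ satisfy $m\max\{\pi,\zeta\}^2\ge C$. For each $\mathcal E\in\{\mathcal E_{\rm ssl},\mathcal E_{\rm exc}\}$, there are a pseudo-labeler and a two-label loss class, with complexities at most $\mathfrak R_k$ for all $k$, such that every procedure with output in $\mathcal H$ has*

$$\mathcal E\ge c\,[\psi(\zeta)+\psi(\pi)+\mathfrak R_n]$$

*with probability at least $1/8$ on some problem. That problem has mismatch proportion $\pi$, pseudo-label error at most $\zeta$, and disjoint target and unknown supports.*

**Summary of Theorems 1–4.** At a fixed high confidence level, $\psi(\varepsilon)+\mathfrak R_n$ is the minimax order of uniform risk estimation for each individual loss class. For the SSL error and the excess risk, (8) is the best possible bound in terms of $\pi$, $\zeta$, and the complexity sequence, in the range of Theorem 4 ii).

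## IV. Application

We now learn the pseudo-labeler under Lipschitz conditions of the kind considered in [3]. Let all inputs lie in $[0,1]^d$, with $d\ge3$, $K\ge2$, and $H=1$. Assume that each map $x\mapsto\ell(h(x),y)$ is 1-Lipschitz and that $\mathrm{TV}(\eta(x),\eta(x'))\le\|x-x'\|_2$. No density assumption is made.

**Pseudo-label Learning.** Divide the cube into $\lceil m^{1/(d+2)}\rceil^d$ equal cubes. Using half of the labeled data, let $\Phi$ be the label frequencies in each cell. It is arbitrary on empty cells.

**Filtering and Relabeling.** Construct $T$ from the other half and from $\mathcal D_U$, and apply (4).

**Theorem 5.** *(Minimax rate). Put*

$$\Lambda=m^{-2/(d+2)}+\pi^{1-2/d}m^{-1/d}+n^{-1/d}.$$

*There are constants $c,C,m_0$, depending only on $d$ and $K$, such that the following holds for $m\ge m_0$. With probability at least $1-\delta$, the procedure above satisfies*

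$$\mathcal E_{\rm ssl}+\mathcal E_{\rm exc}\le C\big(\Lambda+\sqrt{\log(e/\delta)/m}\big).$$

*Conversely, for each of the two errors there is a Lipschitz loss class for which every procedure with output in $\mathcal H$ has error at least $c\Lambda$, with probability at least $1/8$, on some problem satisfying the assumptions.*

***Remark* 3.** Any mismatch proportion up to $m^{-1/(d+2)}$ leaves the rate unchanged. Also, $\Lambda=o(m^{-1/d})$ exactly when $\pi\to0$ and $n/m\to\infty$. These are therefore the conditions under which unlabeled data improve the worst-case order.

## V. Conclusions

Pseudo-labeling and invasion obey the same law: an error of size $\varepsilon$ costs $\varepsilon\mathfrak R_{\lceil m\varepsilon^2\rceil}$. This replaces the nonvanishing bound (1) by an optimal one, and a single rule attains it without knowing either error level.

**Limitations.** The results are statistical. We do not claim that the rule is computationally efficient, its constants are not optimized, and we report no experiments. The guarantee concerns the selection (4), not the particular weights proposed in [3]. Faster excess-risk rates remain possible under additional structure, such as margin conditions.

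## Appendix A. Tools

For a class $V$ of functions on a set $\Omega$, define $r_k(V)$ as in Subsection III-C, with points of $\Omega$ as indices. Then $\mathfrak R_k$ is $r_k$ of the class of functions $(z,z')\mapsto f(z)-f(z')$. We prove Lemma 1 for every sequence $r_k$.

*Proof of Lemma 1.* An average of $k+1$ vectors is the mean of its leave-one-out averages, so $r_{k+1}\le r_k$. Integrating out one sign gives $kr_k\le(k+1)r_{k+1}$. These two facts imply $Nr_N\le(N+k)r_k$.

For $j\le k$, repeat each of $j$ points $q=\lfloor k/j\rfloor\ge k/(2j)$ times. Jensen's and Khintchine's inequalities give

$$kr_k\ge\mathbb E|\tau_1+\dots+\tau_q|\cdot jr_j\ge\sqrt{q/2}\,jr_j\ge\tfrac12\sqrt{kj}\,r_j.\qquad\blacksquare$$

Write $\hat\mu_j$ for the empirical measure of $j$ independent draws from $\mu$. Symmetrization gives $\mathbb E\|\hat\mu_j-\mu\|_V\le2r_j(V)$ and $\mathbb E\|\hat\mu_j-\mu\|_{\mathcal F}\le\mathfrak R_j$.

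For $\alpha\in\{1,2\}$, let

$$\gamma_\alpha(A,\|\cdot\|)=\inf\sup_{a\in A}\sum_{l\ge0}2^{l/\alpha}\operatorname{dist}(a,A_l),$$

where the infimum is over sets of functions with $A_0=\{0\}$ and $|A_l|\le2^{2^l}$. Up to absolute constants, this is the usual chaining functional of $A\cup\{0\}$, and it is subadditive under sums of classes. We use four published results, for finite classes.

**(T1)** *Chaining with Bernstein's inequality* [13, Sec. 4.5]:

$$\mathbb E\|\hat\mu_j-\mu\|_A\le C\big[\gamma_2(A,L_2(\mu))/\sqrt j+\gamma_1(A,L_\infty)/j\big].$$

**(T2)** *Subgaussian chaining* [13, Ch. 2]. If $\mathbb E\exp(\langle\nu,x\rangle^2/\|x\|^2)\le2$ for all $x\ne0$, then $\mathbb E\sup_{a\in A}|\langle\nu,a\rangle|\le C\gamma_2(A,\|\cdot\|)$.

**(T3)** *Fundamental theorem of empirical processes* [12], [13, Theorem 6.8.3]. Suppose the members of $V$ have $\mu$-mean zero, and put $E=\mathbb E\|\hat\mu_k-\mu\|_V$. Then $V\subset V_1+V_2$, where

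$$\gamma_2(V_1,L_2(\mu))\le C\sqrt k\,E,\qquad\mathbb E\sup_{u\in V_2}\hat\mu_k|u|\le CE.$$

In particular, $\sup_{u\in V_2}\mu|u|\le CE$.

**(T4)** *Supremum-norm entropy* [15, Theorem 4.4]. A class *$t$-shatters* a set if there are levels $b(z)$ on that set such that the class realizes every pattern of the alternatives $u(z)\le b(z)$ and $u(z)\ge b(z)+t$. There is an absolute $c_1\in(0,1]$ with the following property. Suppose a $[-2,2]$-valued class on $q$ points $c_1$-shatters no set of more than $d\ge1$ points. Then every subset with pairwise supremum distances greater than $1/8$ has log-cardinality at most $Cd\log^2(e+q/d)$. A maximal such subset is a $1/8$-cover.

## Appendix B. Proof of Theorem 1

Lemma 2 gives a decomposition that tolerates a change of measure, at a logarithmic cost. Lemma 3 uses it at successive scales with summable errors. Duality then gives the theorem.

### A. A Decomposition Stable under Change of Measure

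**Lemma 2.** *Let $V$ be a finite class on a finite set $\Omega$, and let $r>0$ satisfy $r\ge r_k(V)$. Let $\omega$ be a probability with full support, and put $D(\mu)=\|d\mu/d\omega\|_{L_2(\omega)}$. For each integer $\lambda\ge1$, there are classes $A=\{a_v\}$ and $G=\{g_v\}$ such that:*

*(a) $\|v-a_v\|_{L_2(\omega)}\le Cr$ and $\gamma_2(A,L_2(\omega))\le Cr\lambda\sqrt k$;*

*(b) $\|v-g_v\|_\infty\le Cr$, and for $j=k\lambda^4$ and every probability $\mu$,*

$$\mathbb E\|\hat\mu_j-\mu\|_G\le Cr\big(\lambda^{-1}+e^{-\lambda}D(\mu)\big).$$

*Proof.* **Step 1: covering in measure.** Let $U$ satisfy the assumptions of (T4), and let $0<\alpha\le1$. Take a maximal subset whose distinct members satisfy $\omega(|u-u'|>1/2)>\alpha$, and let $M$ be its size.

If $M\ge2$, a sample of $\lceil2\alpha^{-1}\log M\rceil$ points from $\omega$ separates every pair by more than $1/2$ with positive probability. By (T4), $x=(\log M)/d$ satisfies $x\le C\log^2(e+4x/\alpha)$. Hence

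$$\log M\le Cd\log^2(e/\alpha).$$

By maximality, each $u\in U$ has a representative $\bar u$ in this subset with $\omega(|u-\bar u|>1/2)\le\alpha$.

**Step 2: successive approximation.** Put $t_i=(4/c_1)2^ir$, and let $I\ge0$ be minimal with $2^I\ge\sqrt k$. Lemma 1 gives $\|v\|_\infty\le2\sqrt k\,r\le t_I$.

If $V$ $(c_1t_i)$-shatters $q$ points, then $r_q(V)\ge2^{i+1}r$. Lemma 1 then gives first $q<k$ and next $q\le k4^{-i}$.

Set $a_v^i=0$ for $i\ge I$. For $i=I-1,\dots,0$, group the functions $v$ according to the representatives already chosen. Let $u_v^i$ be $(v-a_v^{i+1})/t_i$ clipped to $[-2,2]$. Subtracting a fixed function and clipping create no new shattered sets. We may therefore apply Step 1 within each group, with $d=k4^{-i}\ge1$ and $\alpha=e^{-2\lambda}16^{-i}$. Define

$$a_v^i=a_v^{i+1}+t_i\bar u_v^i,\qquad w_v^i=u_v^i-\bar u_v^i,\qquad a_v=a_v^0.$$

Since $|w_v^i|\le4$ and $t_{i+1}=2t_i$,

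$$(|v-a_v^i|-t_i)_+\le(|v-a_v^{i+1}|-t_{i+1})_++3t_i\mathbf 1\{|w_v^i|>1\}.$$

Summing gives

$$(|v-a_v|-t_0)_+\le3\sum_{i<I}t_i\mathbf 1\{|w_v^i|>1\}.\tag{9}$$

In particular, $\|v-a_v\|_{L_2(\omega)}\le t_0+3\sum_it_i4^{-i}\le Cr$.

Fix $\mu$ and put $\beta=e^{-\lambda}D(\mu)$. Cauchy–Schwarz and (9) give

$$\mu(|w_v^i|>1/2)\le\beta4^{-i},\qquad\mu(|v-a_v|-t_0)_+\le Cr\beta.\tag{10}$$

The number $M_i$ of sequences $(\bar u_v^{I-1},\dots,\bar u_v^i)$ satisfies

$$\log_2M_i\le Ck4^{-i}(\lambda+i)^2\le N2^{-3i/2},\qquad N=C'k\lambda^2.\tag{11}$$

Also $\|a_v-a_v^i\|_\infty\le2t_i$. For each $l$, choose the least $i\ge0$ with $N2^{-3i/2}\le2^l$. The functions $a_v^i$ then form a supremum-norm cover $A_l$ of $A$, of size at most $2^{2^l}$ and radius

$$e_l=\begin{cases}Cr(N/2^l)^{2/3},&2^l<N,\\0,&2^l\ge N.\end{cases}$$

Together with $\|a_v\|_\infty\le Cr\sqrt k$, this yields $\gamma_1(A,L_\infty)\le Crk\lambda^2$.

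**Step 3: the functional $\gamma_2$.** Apply (T3) to $\{v-\mu v\}$. Add back the constants $\mu v$, which lie in $[-2\sqrt k\,r,2\sqrt k\,r]$. Using (10), we obtain a class $B=\{b_v\}$ with

$$\gamma_2(B,L_2(\mu))\le Cr\sqrt k,\qquad\|a_v-b_v\|_{L_1(\mu)}\le Cr(1+\beta).$$

Let $b_{v,l}$ be the approximations to $b_v$ in a nearly optimal sequence for $\gamma_2(B,L_2(\mu))$. Choose $a_{v,l}\in A_l$ within $e_l$ of $a_v$. Clip $b_{v,l}$ pointwise to $[a_{v,l}-e_l,a_{v,l}+e_l]$, and call the result $p_{v,l}$. This interval contains $a_v$, so

$$|a_v-p_{v,l}|\le|b_v-b_{v,l}|+\min\{2e_l,|a_v-b_v|\}.$$

The last term has $L_2(\mu)$-norm at most $C\sqrt{e_lr(1+\beta)}$. There are at most $2^{2^{l+1}}$ functions $p_{v,l}$, so they may serve at level $l+1$. It follows that

$$\gamma_2(A,L_2(\mu))\le Cr\sqrt k+C\sum_l\sqrt{2^le_lr(1+\beta)}\le Cr\lambda\sqrt{k(1+\beta)}.$$

Taking $\mu=\omega$ completes (a). For general $\mu$, (T1) gives

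$$\mathbb E\|\hat\mu_j-\mu\|_A\le Cr(\lambda^{-1}+\beta).\tag{12}$$

**Step 4: the exceptional values.** Define

$$g_v=a_v+\operatorname{sign}(v-a_v)(|v-a_v|-t_0)_+.$$

Then $\|v-g_v\|_\infty\le t_0$, and $g_v$ does not depend on $\mu$.

By (11) and (T4), on any $2j$ points the class $\{w_v^i\}_v$ has a $1/8$-cover of size at most $M_i'$, where $\log(2M_i')\le Ck4^{-i}(\lambda+i)^2$.

Let $x\ge6j\beta4^{-i}$, and suppose that some $|w_v^i|$ exceeds $1$ on at least $x$ sample points. Draw an independent second sample of size $j$. By (10) and Markov's inequality, with conditional probability at least $1/2$, the same function exceeds $1/2$ on at most $x/3$ points of the second sample. Some cover element then exceeds $3/4$ in absolute value on at least $x$ points of the first sample and at most $x/3$ points of the second.

Now swap corresponding points of the two samples at random, keeping the cover fixed. For a fixed cover element, the total count $\Sigma$ is unchanged. The event requires $\Sigma\ge x$ and a difference of counts of at least $\Sigma/2$. This difference is a sum of at most $\Sigma$ independent signs, so the event has probability at most $e^{-x/8}$ by Hoeffding's inequality. The original event therefore has probability at most $2M_i'e^{-x/8}$. Integrating in $x$,

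$$\mathbb E\sup_v\hat\mu_j(|w_v^i|>1)\le6\beta4^{-i}+Ck4^{-i}(\lambda+i)^2/j.$$

By (9), $\mathbb E\sup_v\hat\mu_j|g_v-a_v|\le Cr(\beta+\lambda^{-2})$. Combining this with (10) and (12) proves (b). ∎

### B. Subgaussian Vectors in the $\ell_1$ Ball

Call a finitely valued random vector $\nu\in\mathbb R^m$ *admissible* if $\|\nu\|_1\le1$ almost surely and

$$\mathbb E\exp\big(km\langle\nu,x\rangle^2\big)\le2\quad\text{whenever }\|x\|_2=1.\tag{13}$$

By Jensen's inequality, conditional expectations of admissible vectors are admissible. Write $\|x\|_V=\sup_{v\in V}|\langle v,x\rangle|$.

**Lemma 3.** *If $V\subset\mathbb R^m$ is finite, $r>0$, $r\ge r_k(V)$, and $\nu$ is admissible, then $\mathbb E\|\nu\|_V\le Cr$.*

*Proof.* Regard $V$ as a class of linear functions on $\Omega=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$. Adding signs and the point $0$ does not change $r_k(V)$. Let $\omega$ put mass $1/2$ at $0$ and mass $1/(4m)$ at each other point.

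Let $\mu^\nu$ put mass $|\nu_i|$ at $\operatorname{sign}(\nu_i)\mathbf e_i$ and the remaining mass at $0$. Its mean is $\nu$, and

$$D(\mu^\nu)^2\le2+4m\|\nu\|_2^2.\tag{14}$$

For a probability $\mu$ on $\Omega$, put $F_j(\mu)=\mathbb E\|\hat\mu_j\|_V$. Leave-one-out averaging shows that $F_j$ is nonincreasing in $j$. For $j\ge k$,

$$\|\nu\|_V\le F_j(\mu^\nu)\le\|\nu\|_V+2r.\tag{15}$$

Define the potential

$$\Xi_\lambda(\nu)=\mathbb EF_{k\lambda^4}(\mu^\nu)-r\,\mathbb E\|\nu\|_1.$$

We claim the following. If $\lambda\ge1$ is an integer and $m\mathbb E\|\nu\|_2^2\le e^\lambda$, then some admissible $\nu'$ satisfies

$$m\mathbb E\|\nu'\|_2^2\le C\lambda^8,\qquad\Xi_\lambda(\nu)\le\Xi_\lambda(\nu')+Cr/\lambda.\tag{16}$$

**Step 1: pinning.** Put $j=k\lambda^4$ and $\mu=\mu^\nu$. Given $\nu$, draw $X_1,X_2,\dots$ independently from $\mu$. Write $X^t=(X_1,\dots,X_t)$, and define

$$\bar\mu_t=\mathbb E[\mu\mid X^t],\qquad\kappa_t=\mathbb E\,\mathrm{KL}(\bar\mu_t\|\omega).$$

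Since $\bar\mu_t$ is a martingale, $\mathbb E\,\mathrm{KL}(\bar\mu_u\|\bar\mu_t)=\kappa_u-\kappa_t$ for $u\ge t$. By convexity and (14),

$$0\le\kappa_t\le\mathbb E\,\mathrm{KL}(\mu\|\omega)\le\log\mathbb ED(\mu)^2\le C\lambda.$$

Hence some deterministic $t\in\{j,2j,\dots,\lambda^3j\}$ satisfies $\kappa_{t+j}-\kappa_t\le C\lambda^{-2}$. Fix this $t$, and put $\nu'=\mathbb E[\nu\mid X^t]$.

**Step 2: the second moment.** The mutual information satisfies

$$I(\nu;X^t)\le t\,\mathbb E\,\mathrm{KL}(\mu\|\omega)\le Ck\lambda^8.$$

Let $x(X^t)$ be the unit vector in the direction of $\nu'$, chosen arbitrarily if $\nu'=0$. Jensen's inequality, the variational formula for relative entropy, and (13) give

$$km\,\mathbb E\|\nu'\|_2^2\le km\,\mathbb E\langle\nu,x(X^t)\rangle^2\le I(\nu;X^t)+\log2.$$

This proves the first part of (16).

**Step 3: replacing the sample.** Given $X^{t+l-1}$, the law of $X_{t+l}$ is $\bar\mu_{t+l-1}$. For $l=1,\dots,j$, generate $X_l'$ from $X_{t+l}$ by a maximal coupling of $\bar\mu_{t+l-1}$ with $\bar\mu_t$, using fresh randomness. The conditional law of $X_l'$, given $X^{t+l-1}$ and $X_1',\dots,X_{l-1}'$, is $\bar\mu_t$. Thus, given $X^t$, the $X_l'$ are independent draws from $\bar\mu_t$. Pinsker's inequality gives

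$$\Pr(X_l'\ne X_{t+l})\le C/\lambda.$$

Let $\hat\mu$ and $\hat\mu'$ be the empirical measures of $(X_{t+l})_{l\le j}$ and $(X_l')_{l\le j}$. Take $G$ from Lemma 2. Since $\|v-g_v\|_\infty\le Cr$,

$$\mathbb E\|\hat\mu-\hat\mu'\|_V\le\mathbb E\|\hat\mu-\hat\mu'\|_G+Cr/\lambda.$$

By convexity and (14), $\mathbb ED(\bar\mu_t)\le\mathbb ED(\mu)\le Ce^{\lambda/2}$. Lemma 2(b), applied conditionally, bounds both $\mathbb E\|\hat\mu-\mu\|_G$ and $\mathbb E\|\hat\mu'-\bar\mu_t\|_G$ by $Cr/\lambda$.

The empirical measure $\hat\mu^0$ of $X_1,\dots,X_j$ is a function of $X^t$, because $t\ge j$. The triangle inequality and Jensen's inequality give

$$\mathbb E\|\mu-\bar\mu_t\|_G\le2\,\mathbb E\|\mu-\hat\mu^0\|_G\le Cr/\lambda.$$

Combining these estimates,

$$\mathbb EF_j(\mu)\le\mathbb EF_j(\bar\mu_t)+Cr/\lambda.\tag{17}$$

**Step 4: cancelling opposite signs.** The mean of $\bar\mu_t$ is $\nu'$. Consider its symmetric part, which puts mass $\min\{\bar\mu_t(\mathbf e_i),\bar\mu_t(-\mathbf e_i)\}$ on each of $\pm\mathbf e_i$. This part has total mass

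$$b=\mathbb E[\|\nu\|_1\mid X^t]-\|\nu'\|_1.$$

Replacing draws from this part by $0$ turns a sample from $\bar\mu_t$ into a sample from $\mu^{\nu'}$. The number $N$ of replaced draws has mean $jb$, and their signs are independent and uniform. Since $Nr_N(V)\le(N+k)r$,

$$F_j(\bar\mu_t)\le F_j(\mu^{\nu'})+r(b+k/j).$$

Taking expectations and using (17) proves the second part of (16).

**Step 5: iteration.** Fix an absolute power of two $\lambda_0$ such that the bound $C\lambda^8$ in (16) is at most $e^{\lambda/2}$ for all $\lambda\ge\lambda_0$. Start with a power of two $\lambda\ge\max\{\lambda_0,\log m\}$. The hypothesis of (16) holds because $\|\nu\|_2\le1$.

While $\lambda>\lambda_0$, apply (16) and halve $\lambda$. Monotonicity of $F_j$ gives $\Xi_\lambda\le\Xi_{\lambda/2}$, and the errors $Cr/\lambda$ form a geometric series. Using (15) at the beginning and at the end, we obtain an admissible $\nu^*$ with

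$$m\mathbb E\|\nu^*\|_2^2\le e^{\lambda_0},\qquad\mathbb E\|\nu\|_V\le\mathbb E\|\nu^*\|_V+Cr.$$

Finally, take $A$ from Lemma 2 with $\lambda=1$, and identify $a_v$ with the vector $(a_v(\mathbf e_i))_i$. Part (a) gives $\|v-a_v\|_2\le Cr\sqrt m$ and $\gamma_2(A,\|\cdot\|_2)\le Cr\sqrt{km}$. By (13), (T2), and Cauchy–Schwarz,

$$\mathbb E\|\nu^*\|_V\le\frac{C\gamma_2(A,\|\cdot\|_2)}{\sqrt{km}}+Cr\sqrt m\,\mathbb E\|\nu^*\|_2\le Cr.\qquad\blacksquare$$

### C. Duality

*Proof of Theorem 1.* Put $r=r_k(V)$. If $r=0$, every vector in $V$ is zero. Otherwise, replace $V$ by a finite $r$-net of itself in the supremum norm. This adds at most $r$ to the final remainder. Put $M=2\sqrt{km}$.

Let $\theta$ be a finitely valued random vector with $\mathbb E\exp(\langle\theta,x\rangle^2/4)\le2$ for all unit vectors $x$. We first show that

$$\mathbb E\|\theta\|_V\le C_1r\,(M+\mathbb E\|\theta\|_1).\tag{18}$$

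Let $U$ be the least positive integer with $\|\theta\|_1\le UM$. For $q_u=\Pr(U=u)>0$, put $L_u=\log_2(2/q_u)\ge1$. Conditionally on $U=u$, the exponential moment is at most $2^{L_u}$. By Jensen's inequality, $\theta/[M(u+L_u)]$ is admissible under this conditional law. Lemma 3 therefore gives

$$\mathbb E\|\theta\|_V\le CrM\,\mathbb E(U+L_U).$$

Comparing $(q_u)$ with the distribution $(2^{-u})_{u\ge1}$ by Gibbs' inequality gives $\mathbb EL_U\le1+\mathbb EU$. Also $\mathbb EU\le1+\mathbb E\|\theta\|_1/M$. This proves (18).

Now minimize $\mathbb E\max_v|\langle\tau,g_v\rangle|$ subject to $\|g_v-v\|_\infty\le C_1r$ for all $v$. The objective is the maximum of $\mathbb E[\hat s\langle\tau,g_{\hat v}\rangle]$ over randomized rules $\tau\mapsto(\hat v,\hat s)\in V\times\{\pm1\}$. This is a bilinear game on compact convex sets, so the minimum and maximum can be exchanged.

For a fixed rule, let $\theta=\mathbb E[\hat s\tau\mid\hat v]$. For unit $x$, Jensen's inequality gives

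$$\mathbb Ee^{\langle\theta,x\rangle^2/4}\le\mathbb Ee^{\langle\tau,x\rangle^2/4}\le\sqrt2.$$

By (18), the minimum over $(g_v)$ against this rule equals

$$\mathbb E\big[\langle\theta,\hat v\rangle-C_1r\|\theta\|_1\big]\le C_1rM.$$

Dividing by $m$ proves (6). ∎

## Appendix C. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

**A fixed correction.** Since $\mathrm{TV}(\rho,Q)\le\varepsilon$, there are probabilities $R,\rho^1,Q^1$ with

$$\rho=(1-\varepsilon)R+\varepsilon\rho^1,\qquad Q=(1-\varepsilon)R+\varepsilon Q^1.$$

Generate all observations independently from these mixtures. Let $J$ be the set of indices $i\le m$ for which at least one of $Z_i,Z_i'$ comes from the second component. Then $\mathbb E|J|\le2m\varepsilon$. We have the identity

$$\begin{aligned}c_k(f)-(\rho-Q)f={}&\frac1m\sum_{i\notin J}\sigma_ig_i^k(f)+\frac1m\sum_{i\in J}\sigma_i\big(g_i^k(f)-v_i(f)\big)\\&+\Big[\frac1m\sum_{i\in J}\big(f(Z_i)-f(Z_i')\big)-(\rho-Q)f\Big].\end{aligned}$$

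We bound the three terms uniformly in $f$, noting that $r_k(\{v(f)\})\le\mathfrak R_k$.

1. Given $J$ and all pairs $(A_i,B_i)$, the signs outside $J$ are independent and uniform, because those pairs have law $R\otimes R$. By Theorem 1 and Jensen's inequality, the first term has conditional expected supremum at most $C\sqrt{k/m}\,\mathfrak R_k$.
2. By Theorem 1, the second term is at most $C\mathfrak R_k|J|/m$ in absolute value.
3. The third term is a centered average of independent terms, since pairs outside $J$ have mean difference zero. By symmetrization and Lemma 1, its expected supremum is at most $\frac2m\mathbb E[|J|\mathfrak R_{|J|}]\le2(2\varepsilon+k/m)\mathfrak R_k$.

All summands are bounded by $C\mathfrak R_1$. Apply the bounded-differences inequality to the first supremum conditionally, to $|J|$, and to the third supremum. For $m\varepsilon^2\le k\le m$, with probability at least $1-3e^{-x}$,

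$$\sup_f|c_k(f)-(\rho-Q)f|\le C_2\big(\sqrt{k/m}\,\mathfrak R_k+\mathfrak R_1\sqrt{x/m}\big).\tag{19}$$

**The interval rule.** We may assume $\mathfrak R_1>0$, since otherwise every $f$ is constant. For $i\ge0$, put

$$b_i=2^i\mathfrak R_1\sqrt{\log(12/\delta)/m}.$$

Let $k(i)$ be the largest $k\le m$ with $\sqrt{k/m}\,\mathfrak R_k\le b_i$. The value $k=1$ always qualifies, and $k(i)$ is nondecreasing and eventually equals $m$.

Let $I_i(f)$ be the closed interval with center $c_{k(i)}(f)$ and radius $2C_2b_i$. Take the least $i$ for which $\bigcap_{l\ge i}I_l(f)$ is nonempty. Define $\hat c(f)$ as the point of this intersection nearest to zero.

Let $i^*$ be the least index with $k(i^*)\ge m\varepsilon^2$. Apply (19) with $x=4^i\log(12/\delta)$ for each $i\ge i^*$. With probability at least $1-\delta/2$, all these intervals contain $(\rho-Q)f$, for every $f$. On this event $\hat c(f)\in I_{i^*}(f)$, so its error is at most $4C_2b_{i^*}$.

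If $i^*\ge1$, then $k^*=\lceil m\varepsilon^2\rceil>k(i^*-1)\ge1$. Therefore

$$b_{i^*}=2b_{i^*-1}<2\sqrt{k^*/m}\,\mathfrak R_{k^*}\le2\sqrt2\,\psi(\varepsilon).$$

If $i^*=0$, then $|\hat c(f)|\le|(\rho-Q)f|\le\mathfrak R_1\varepsilon$. The error is then at most $\min\{2\mathfrak R_1\varepsilon,4C_2b_0\}$.

Finally, $n-m\ge n/2$. Symmetrization, Lemma 1, and bounded differences give

$$\|\hat Q-Q\|_{\mathcal F}\le2\mathfrak R_n+C\mathfrak R_1\sqrt{\log(e/\delta)/n}$$

with probability at least $1-\delta/2$. Adding the two errors proves the theorem. ∎

### B. Proof of Theorem 3

Apply Theorem 2 with $\varepsilon=\min\{1,\pi+\zeta\}$ and confidence parameter $\delta/2$. Since $\mathfrak R_k$ is nonincreasing, $\psi(\varepsilon)\le\psi(\pi)+\psi(\zeta)$. By (3) and (5), it remains to bound $\Delta(S)$.

Given $s$, the set $S$ is an independent sample from $\rho$. Always $\Delta(S)\le\mathfrak R_1$, and with probability at least $1-\delta/4$,

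$$\Delta(S)\le\mathfrak R_s+C\mathfrak R_1\min\{1,\sqrt{\log(e/\delta)/s}\}.$$

If $\pi>1/2$, use $s\ge m$ and $\mathfrak R_m\le2\psi(\pi)$. The last term is then at most $C\mathcal R_\delta(\pi+\zeta)$.

If $\pi\le1/2$, Hoeffding's inequality gives $s\ge n/4$, and hence $\mathfrak R_s\le4\mathfrak R_n$, except with probability $e^{-n/8}$. This suffices when $e^{-n/8}\le\delta/4$. In the remaining case $\log(e/\delta)\ge cn$, and the bound $\Delta(S)\le\mathfrak R_1$ suffices. ∎

## Appendix D. Proof of Theorem 4

### A. The Hard Family

Given labeled points $z_1^\pm,\dots,z_k^\pm$ and $0<a\le1/6$, define

$$\rho_\sigma=\frac1{2k}\sum_{j=1}^k\big[(1+a\sigma_j)\delta_{z_j^+}+(1-a\sigma_j)\delta_{z_j^-}\big],\qquad\sigma\in\{\pm1\}^k.$$

Let $\rho_0$ denote the same expression with $\sigma=0$. Suppose the data can be simulated from $M$ draws from $\rho_\sigma$, where

$$Ma^2\le k/32.\tag{20}$$

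We also reveal the index $(j,\pm)$ of each draw, which can only help the learner. Flipping one coordinate of $\sigma$ gives relative entropy

$$\frac{Ma}k\log\frac{1+a}{1-a}\le\frac{3Ma^2}k<\frac12.$$

By Pinsker's inequality, under the uniform prior every guess of $\sigma_j$ is wrong with probability at least $1/4$.

When $a\le\pi$, unknown categories can hide $\sigma$ completely. Take $\rho_{X_u}$ to be the input marginal of the probability

$$\rho_0-\frac{1-\pi}\pi(\rho_\sigma-\rho_0).\tag{21}$$

The unlabeled inputs then follow the marginal of $\rho_0$ for every $\sigma$, so we may take $M=m$.

### B. Part i)

Choose pairs whose Rademacher average $\bar r$ is at least $\mathfrak R_k/2$. Let $\sigma$ be uniform. Let $\sigma'$ be a draw from its posterior, conditionally independent of $\sigma$ and $T$ given the data.

The likelihood factorizes over coordinates, so the posterior is a product measure. Hence $\sigma-\sigma'$ has the law of $(2\xi_j\tau_j)_j$, where $\xi\in\{0,1\}^k$ is independent of the uniform signs $\tau$. The means $\mathbb E\xi_j$ are equal and at least $1/4$.

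For $Y=\|\rho_\sigma-\rho_{\sigma'}\|_{\mathcal F}$, Jensen's inequality gives $\mathbb EY\ge a\bar r/4$. The second moment of the norm of a Rademacher sum is at most twice its squared mean [24]. Deleting summands cannot increase that moment, so $\mathbb EY^2\le2a^2\bar r^2$. The Paley–Zygmund inequality gives

$$\Pr(Y\ge a\bar r/8)\ge1/128.$$

The errors of $T$ relative to $\rho_\sigma$ and $\rho_{\sigma'}$ have the same law, and their sum is at least $Y$. Thus the error is at least $a\mathfrak R_k/32$ with probability at least $1/256$, for some $\sigma$.

To obtain $\psi(\varepsilon)$, take $k=\lceil m\varepsilon^2\rceil$, $a=\varepsilon/6$, $Q=\rho_0$, and $M=m$. This is realized as a mismatch problem by (21), with $\pi=\varepsilon/2$ and $\Phi$ the conditional label distribution of $\rho_0$. Indeed, $\zeta\le2\mathrm{TV}(\rho_\sigma,\rho_0)\le a$. The squared Hellinger distance is at most $\chi^2(\rho_\sigma\|\rho_0)\le a^2$, as used in Remark 2.

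To obtain $\mathfrak R_n$, take $k=M=n$, $a=1/6$, and $Q=\rho_\sigma$. The larger of the two bounds proves i).

### C. Part ii)

Scale so that $H=1$. Use predictions in $[0,1]$, with $\ell(u,1)=1-u$ and $\ell(u,2)=u$. For $0<b\le1/4$ and $\tau\in\{\pm1\}^k$, consider three constructions on distinct inputs.

- **Invasion.** Take $z_j^\pm=(x_j^\pm,1)$ and $h_\tau(x_j^\pm)=1/2\pm b\tau_j$. Let $\Phi$ always give label 1, and use (21). The pseudo-label error is zero and $M=m$.
- **Pseudo-labeling.** Take $z_j^+=(x_j,1)$, $z_j^-=(x_j,2)$, and $h_\tau(x_j)=1/2+b\tau_j$. Let $\Phi$ be uniform. Put all unknown instances at one extra input, where $h_\tau=1/2$. The pseudo-label error is $a/2$ and $M=m$.
- **Sampling.** Use the targets, hypotheses, and $\Phi$ of the first construction, with the unknown instances of the second. Here $M=n$.

In all three,

$$\mathcal L(h_\tau)=\tfrac12-ab\langle\sigma,\tau\rangle/k.$$

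We show that, under (20) and $ma^2\ge C$, either error can be forced to be at least $ab/8$.

**Excess risk.** Let $\mathcal H$ contain every $h_\tau$. The excess risk is $2ab$ times the fraction of wrongly guessed coordinates. This fraction has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$.

**SSL error.** Draw a list $\mathcal C$ of $\lceil e^{k/16}\rceil$ independent uniform sign vectors. Relative to $\rho_0^{\otimes M}$, each likelihood ratio has second moment $(1+a^2)^M\le e^{k/32}$. By Cauchy–Schwarz and the variance formula for an average, the mixture of $\rho_\sigma^{\otimes M}$ over $\mathcal C$ has expected total variation distance at most $e^{-k/64}/2$ from the mixture over the whole cube. Fix a list attaining this bound, and let $\mathcal H=\{h_\tau:\tau\in\mathcal C\}$.

For $\sigma\in\mathcal C$, we have $\mathcal L(h^*)=1/2-ab$. For uniform $\sigma$, Hoeffding's inequality and a union bound give $\mathcal L(h^*)\ge1/2-ab/2$, except with probability $2e^{-k/16}$. An estimate of $\mathcal L(h^*)$ with error below $ab/4$ would distinguish these cases. Since $k\ge32ma^2$ is large, every estimate has error at least $ab/4$ with probability at least $2/5$, for some $\sigma$.

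This applies to the estimate $\hat{\mathcal L}_P(\hat h;\boldsymbol w)$, whatever the weights and labels. Since $s\ge m$, Chebyshev's inequality gives

$$\Pr\big(|\hat{\mathcal L}_S(h^*)-\mathcal L(h^*)|>ab/8\big)\le64/(ma^2).$$

Thus $\mathcal E_{\rm ssl}\ge ab/8$ with probability at least $1/4$.

**Disjoint supports.** Only the invasion construction needs modification. Replace each input by $2N$ indexed copies on which each hypothesis is constant. Choose a uniformly random half of the indices. Target instances use a uniform index from that half, and unknown instances use one from its complement.

Some index repeats among the $n$ instances with probability at most $n^2/(2N)$. Given no repetition, and averaged over the chosen half, the indices form a uniform distinct tuple independent of everything else. The joint law is therefore within $n^2/N$ in total variation of the law with independent, uninformative indices. For large $N$, some choice of the half retains failure probability at least $1/8$.

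**Choice of parameters.** Set $b=\mathfrak R_k/4$. Grouping points by their index $j$ and applying Cauchy–Schwarz shows that the constructed class has complexity at most $2b\min\{1,\sqrt{k/l}\}$ at sample size $l$. By Lemma 1, this is at most $\mathfrak R_l$.

Let $\varepsilon=\max\{\pi,\zeta\}$. Use the invasion construction if $\varepsilon=\pi$ and the pseudo-labeling construction otherwise, with $k=\lceil m\varepsilon^2\rceil$ and $a=\varepsilon/6$. This gives the lower bound $c\psi(\varepsilon)$, and Lemma 1 gives $\psi(\pi)+\psi(\zeta)\le C\psi(\varepsilon)$. The sampling construction with $k=n$ and $a=1/6$ gives $c\mathfrak R_n$. Take the larger bound. ∎

## Appendix E. Proof of Theorem 5

In this appendix, constants may depend on $d$ and $K$.

**Upper bound.** Bounded Lipschitz functions on $[0,1]^d$ have supremum-norm metric entropy $O(t^{-d})$. Dudley's entropy bound therefore gives $\mathfrak R_k\le Ck^{-1/d}$, and so

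$$\psi(\varepsilon)\le C\min\{\varepsilon,\ \varepsilon^{1-2/d}m^{-1/d}\}.\tag{22}$$

Let $q=\lceil m^{1/(d+2)}\rceil$. Let $p$ be the joint law of the cell and the label, and let $\hat p$ be its empirical version on the first half of the labeled data. Replacing $\eta$ by its cell averages costs at most $\sqrt d/q$. Replacing those averages by $\Phi$ costs at most $2\mathrm{TV}(p,\hat p)$.

We have $\mathbb E\,\mathrm{TV}(p,\hat p)\le C\sqrt{q^d/m}$. By bounded differences, with probability at least $1-\delta/2$,

$$\zeta\le Cm^{-1/(d+2)}+C\sqrt{\log(e/\delta)/m}.$$

Apply the second bound in (22) if the first summand dominates, and the first bound otherwise. This yields

$$\psi(\zeta)\le Cm^{-2/(d+2)}+C\sqrt{\log(e/\delta)/m}.$$

Now apply Theorem 2 conditionally on $\Phi$. Halving the labeled sample changes only constants. Equations (3), (5), and (22), together with the bound on $\Delta(S)$ in Appendix C, prove the claim.

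**Lower bound.** Use the constructions of Appendix D-C. Place their at most $2k+1$ inputs, with their copies, in small clusters at mutual distance at least $\varrho=ck^{-1/d}\le1/6$. Take $b=\varrho/2$.

Each $h_\tau$ is 1-Lipschitz on these points, so it extends to a 1-Lipschitz function from the cube to $[0,1]$. The function $\eta$ is constant in the invasion and sampling constructions. In the pseudo-labeling construction it extends in the same way, provided $a\le\varrho$. Any additional labels receive probability zero and constant loss.

Choose the parameters as follows.

| Construction | $k$ | $a$ | Order of $ab$ |
|---|---|---|---|
| Pseudo-labeling | $\lceil m^{d/(d+2)}\rceil$ | $\min\{\varrho,\sqrt{k/(32m)}\}$ | $m^{-2/(d+2)}$ |
| Invasion | $\lceil m\pi^2\rceil$ | $\pi/6$ | $\pi^{1-2/d}m^{-1/d}$ |
| Sampling | $n$ | $1/6$ | $n^{-1/d}$ |

The second row is needed only when $\pi\ge m^{-1/(d+2)}$, since otherwise the first row dominates it. In each required case, (20) holds and $ma^2\ge C$ for $m\ge m_0$. The largest row gives the bound $c\Lambda$. ∎
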